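\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Spectra of stochastic Kronecker sums]
{The Inverse Eigenvalue Problem for Stochastic Kronecker Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The possible non-zero spectra, with multiplicities, of the matrices
$\ol A\otimes A+\sum_{k=1}^m\ol B_k\otimes B_k$, and hence of quantum
channels, are characterized for complex matrices of unrestricted size.
The smallest $m\geq 1$ is found to within one, and exactly in the
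aperiodic case. For a list with a single entry of maximal modulus, the
only condition is that the power sums are non-negative, and $m=1$ is
enough. For the continuous-time analogue, the parts of the spectra lying
in a given right half-plane are characterized, and all of them occur with $m=1$.
\end{abstract}

\maketitle

\section{Introduction}

When a square matrix $V$ is written as one long column, the map
$V\mapsto AVA^*$ turns into multiplication by the Kronecker product
$\ol A\otimes A$. As a result, the second moments of a linear system with
$m$ multiplicative noises are governed by the matrix
\begin{equation}\label{D}
D_{A,B}=\ol A\otimes A+\sum_{k=1}^m\ol B_k\otimes B_k
\end{equation}
in discrete time, and by the matrix
\begin{equation}\label{C}
C_{A,B}=\ol A\otimes I+I\otimes A+\sum_{k=1}^m\ol B_k\otimes B_k
\end{equation}
in continuous time. Throughout, $A,B_1,\ldots,B_m\in\bC^{d\times d}$,
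$m\geq1$, and the size $d$ is not restricted.

A {\tt list} is a finite collection of complex numbers, with repetitions
counted and order ignored. The union of lists is denoted by $\uplus$.
Sums and products of lists are taken over all combinations of entries.
The {\tt power sums} of a list are
$$
s_n(\Lambda)=\sum_{\lambda\in\Lambda}\lambda^n,\qquad n\geq1;
$$
they determine its non-zero entries. The {\tt non-zero spectrum} of a
matrix is the list of its non-zero eigenvalues with algebraic
multiplicities. We write $\rho$ for the spectral radius, $|\cdot|$ for
the Euclidean and operator norms, and $H\succeq0$ if $H$ is Hermitian and
non-negative definite. A {\tt necklace} is a word considered up to cyclic
shifts; it is {\tt aperiodic} if all the shifts are different. Over an
alphabet of $\ell$ letters, there are $\pi_\ell(n)$ aperiodic necklaces of
length $n$, and $\nu_\ell(n)=\sum_{h\mid n}\pi_\ell(h)$ necklaces in all.

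Spectral properties of \eqref{D} and \eqref{C} were studied in \cite{FLW}.
Lototsky \cite{Lot} named these matrices stochastic Kronecker sums, and
bounded the spectral radius of \eqref{D} and the spectral abscissa of
\eqref{C} by the extreme eigenvalues of, respectively,
$$
N_{A,B}=A^*A+\sum_{k=1}^mB_k^*B_k,\qquad
M_{A,B}=A+A^*+\sum_{k=1}^mB_k^*B_k.
$$
Such bounds locate one eigenvalue. The question here concerns all of
them: which lists can occur, and how many noises does a given list need?

If $N_{A,B}=I$, then $D_{A,B}$ is the matrix of a quantum channel with
$m+1$ Kraus operators, and in this form the first question was posed by
Wolf and P\'erez-Garc\'\i a \cite{WPG}. They answered it for $d=2$, for the
eigenvalues of modulus one, and for the non-zero spectrum without
multiplicities. With multiplicities, they noted that $s_n(\Lambda)\geq0$
is necessary. From the Boyle--Handelman theorem on non-negative matrices
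\cite{BH} they deduced that it is sufficient under two more assumptions:
$\Lambda$ has a single entry of maximal modulus, and $s_n(\Lambda)>0$
implies $s_{kn}(\Lambda)>0$ for all $k$. They also showed that the second
assumption is not necessary, even for primitive channels. Their
construction gives no control over $m$.

The main result below removes both assumptions and controls $m$. A family
of possibly empty lists $\Lambda_{ij}$, $1\leq i,j\leq r$, of non-zero
numbers is a {\tt Gram array} with {\tt periods} $p_1,\ldots,p_r\geq1$ if
the $r$-by-$r$ matrices $G(n)=\big(s_n(\Lambda_{ij})\big)$ and the lists
have the following properties:
\begin{enumerate}
\item[(G1)] $G(n)\succeq0$ for all $n\geq1$;
\item[(G2)] $G_{jj}(n)=0$ unless $p_j$ divides $n$;
\item[(G3)] every $p_j$-th root of unity occurs exactly once in
$\Lambda_{jj}$, and all other entries of the array have modulus less than one.
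\end{enumerate}
A {\tt Gram decomposition} of a list $\Lambda$ is a representation
\begin{equation}\label{dec}
\Lambda=\biguplus_{i,j=1}^r\ol S_i\,S_j\,\Lambda_{ij}
\end{equation}
with a Gram array $(\Lambda_{ij})$ and non-empty lists $S_1,\ldots,S_r$ of
non-zero numbers.

\begin{theorem}\label{th-D}
Let $\Lambda$ be a non-empty list of non-zero complex numbers.

{\rm(a)} The list $\Lambda$ is the non-zero spectrum of some matrix
$D_{A,B}$ if and only if it has a Gram decomposition.

{\rm(b)} In that case, let $m(\Lambda)$ be the smallest $m\geq1$ for which
such a matrix exists, and let $m_0$ be the smallest $m\geq1$ for which
some Gram decomposition of $\Lambda$ satisfies
\begin{equation}\label{rank}
\rank G(n)\leq\nu_{m+1}(n)\quad\text{for all } n\geq1.
\end{equation}
Then $m_0\leq m(\Lambda)\leq m_0+1$. Moreover, $m(\Lambda)=m_0$ if
$\Lambda$ is aperiodic, in the sense that it contains no set
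$\{\lambda\omega:\omega^p=1\}$ with $\lambda>0$ and $p\geq2$.

{\rm(c)} If the maximal modulus in $\Lambda$ is one, then every
realization of $\Lambda$ can be replaced, without increasing $d$ or $m$,
by one with $N_{A,B}=I$.
\end{theorem}

The case $r=1$ of the construction gives the exact counterpart of the
Boyle--Handelman theorem.

\begin{corollary}\label{cor}
Let $\Lambda$ be a list of non-zero numbers with a single entry of maximal
modulus. The following are equivalent:
\begin{enumerate}
\item[(i)] $s_n(\Lambda)\geq0$ for all $n\geq1$;
\item[(ii)] $\Lambda$ is the non-zero spectrum of some $D_{A,B}$;
\item[(iii)] $\Lambda$ is the non-zero spectrum of
$\ol A\otimes A+\ol B\otimes B$ for two complex matrices without a
non-trivial common invariant subspace.
\end{enumerate}
In particular, if the maximal modulus is one, then {\rm(i)} characterizes the
non-zero spectra of primitive quantum channels, and two Kraus operators
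are always enough.
\end{corollary}

In continuous time, eigenvalues far to the left play the role of the
zeros. Call a list $\Sigma$ {\tt admissible} if
\begin{equation}\label{adm}
\Sigma=\biguplus_{i,j=1}^r\big(\ol S_i+S_j+\Sigma_{ij}\big),
\end{equation}
where the lists $S_j$ are non-empty, $\Sigma_{ji}=\ol{\Sigma}_{ij}$, zero
occurs exactly once in each $\Sigma_{jj}$, and all other entries of the
lists $\Sigma_{ij}$ have negative real parts.

\begin{theorem}\label{th-C}
The spectrum of every matrix $C_{A,B}$ is admissible. Conversely, for
every admissible list $\Sigma$ and every real $\omega$, there are complex
matrices $A,B$ such that the spectrum of
$\ol A\otimes I+I\otimes A+\ol B\otimes B$ consists of $\Sigma$ and of
numbers with real parts less than $\omega$.
\end{theorem}

Thus one Brownian motion produces, in a given right half-plane, every
spectrum that any number of them can produce. In discrete time no fixed
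number of noises is enough; see Section \ref{secEx}.

The criterion in Theorem \ref{th-D} is a finite one. After moving phases
into the lists $\Lambda_{ij}$, each $S_j$ contains a number $\mu_j>0$.
Then $\mu_j^2\in\Lambda$, and $\mu_jS_j$ and $\mu_i\mu_j\Lambda_{ij}$ are
parts of $\Lambda$, which leaves finitely many candidates. A candidate
must satisfy $\Lambda_{ji}=\ol\Lambda_{ij}$ and
$e^{2\pi\mathrm{i}/p_j}\Lambda_{ij}=\Lambda_{ij}$. Given this and (G3),
the matrix $G(n)$ is diagonally dominant from an explicit $n$ on, and
\eqref{rank} is automatic for $n\geq r$.

Necessity in Theorem \ref{th-D} follows from the known structure of
completely positive maps \cite{EHK,DCSP}; the new part is the converse.
Its proof matches the first power sums using short loops and shows that
the remaining factor is the generating function of long loops. This plan
comes from the work of Kim, Ormes, and Roush on non-negative integer
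matrices \cite{KOR}. Here the loops carry complex matrices, the
generating function is matrix-valued, and the eigenvalues created by the
short loops have to be cancelled exactly. The cancellation uses a dominant
pole to absorb residues of the wrong sign, a device familiar from positive
realization theory \cite{BF}. Krieger's embedding theorem \cite{Kr} then
reduces the number of noises.

Section \ref{secDT} proves Theorem \ref{th-D} and Corollary \ref{cor},
Section \ref{secCT} proves Theorem \ref{th-C}, and Section \ref{secEx}
contains examples.

\section{Discrete-Time Inverse Problem}\label{secDT}

A {\tt tuple} is a collection $X=(X_0,\ldots,X_m)$ of square matrices of
one size. It defines the stochastic system
$$
\boldsymbol{x}(n+1)=\Big(X_0+\sum_{k=1}^m\xi_{n+1,k}X_k\Big)\boldsymbol{x}(n),
$$
where the real random variables $\xi_{n,k}$ are independent, with mean
zero and variance one. For two tuples, possibly of different sizes, put
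$D(X,Y)=\sum_k\ol X_k\otimes Y_k$, so that $D_{A,B}=D(X,X)$ for
$X=(A,B_1,\ldots,B_m)$. For a word $w=k_1\ldots k_n$, put
$X_w=X_{k_n}\cdots X_{k_1}$. Then
\begin{equation}\label{trace}
\tr D(X,Y)^n=\sum_{|w|=n}\ol{\tr X_w}\;\tr Y_w .
\end{equation}
This number is the mixed second moment of the traces of the fundamental
matrices of the two systems, driven by the same noise.

A tuple is {\tt irreducible} if it is non-zero and has no non-trivial
common invariant subspace. Every tuple is similar to a block triangular
one whose diagonal blocks are irreducible or zero. By \eqref{trace}, only
the irreducible blocks affect the non-zero spectrum. We use two known
facts; see \cite{EHK} and \cite[Section II.A and Proposition 14]{DCSP}.
\begin{enumerate}
\item[(F1)] If $X$ is irreducible, then $\rho(D(X,X))>0$. If this number
is one, then $X$ is similar to a tuple with $\sum_kX_k^*X_k=I$. In that
case there is also a $p\geq1$ such that the eigenvalues of $D(X,X)$ of
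modulus one are the $p$-th roots of unity, they are simple, and
$\tr X_w=0$ unless $p$ divides $|w|$.
\item[(F2)] If $X,Y$ are irreducible, $\rho(D(X,X))=\rho(D(Y,Y))=1$, and
$Y$ is not similar to a scalar multiple of $X$, then $\tr D(X,Y)^n\to0$.
\end{enumerate}

\begin{proposition}\label{nec}
If the non-zero spectrum of $D_{A,B}$ is not empty, then it has a Gram
decomposition satisfying \eqref{rank}.
\end{proposition}

\begin{proof}
Up to similarity, the irreducible blocks of $(A,B_1,\ldots,B_m)$ are
$\mu X^j$ with $\mu\in S_j$, $1\leq j\leq r$, where $\rho(D(X^j,X^j))=1$
and no $X^j$ is similar to a multiple of another. Let $\Lambda_{ij}$ be
the non-zero spectrum of $D(X^i,X^j)$. Then \eqref{dec} holds. By
\eqref{trace}, $G(n)$ is the Gram matrix of the functions
$w\mapsto\tr X^j_w$, $|w|=n$. They are invariant under cyclic shifts, which
gives (G1) and \eqref{rank}. Conditions (G2) and (G3) follow from (F1) and
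(F2), because a list whose power sums tend to zero lies in the open unit disk.
\end{proof}

The converse needs two statements about power series.

\begin{proposition}\label{small}
Given $v_1,\ldots,v_h\in\bC$ and $\eta>0$, there are distinct non-zero
numbers $x_1,\ldots,x_N$, $N\geq h+4$, such that $|x_a|<\eta$ and
$$
\sum_ax_a^k=v_k\ \ (1\leq k\leq h),\qquad
\Big|\sum_ax_a^k\Big|<\eta^k\ \ (k>h).
$$
In every such family, any sufficiently small change of at most four members
can be compensated by a small change of the others, so that these
properties persist.
\end{proposition}

\begin{proof}
The entire function $e(t)=\exp(-\sum_{k\leq h}v_kt^k/k)$ has no zeros. Let
$\chi$ be its Taylor polynomial of large order $N$, plus $\varepsilon t^N$.
For small generic $\varepsilon$, the polynomial $\chi$ has $N$ simple
zeros, and $\log(\chi/e)$ is analytic and of modulus less than one for
$|t|\leq2/\eta$. Write $\chi(t)=\prod_a(1-x_at)$. Since $\chi$ and $e$
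agree to order $h$, the first $h$ power sums are $v_1,\ldots,v_h$. For
$k>h$, Cauchy's estimate gives $|\sum_ax_a^k|\leq k(\eta/2)^k<\eta^k$.

The inequalities define an open set, because those with large $k$ follow,
locally uniformly, from $\max_a|x_a|<\eta$. The $h$ equalities can be
solved locally for any $h$ of the variables, because the Jacobian is a
non-zero multiple of a Vandermonde determinant.
\end{proof}

\begin{proposition}\label{pos}
Let $0<\beta<1$, $h\geq1$, and define $\varphi(t)=\sum_{k>h}\varphi_kt^k$ by
$$
1-\varphi(t)=\exp\Big(-\sum_{k>h}(1-\beta^k)\frac{t^k}{k}\Big).
$$
Then $\varphi_{h+1}=(1-\beta^{h+1})/(h+1)$, and
$\varphi_{k+1}\geq\beta\varphi_k$ for all $k>h$.
\end{proposition}

\begin{proof}
The value of $\varphi_{h+1}$ is clear. Put
$$
e(t)=\sum_{k\geq0}e_kt^k=\exp\Big(\sum_{k=1}^h(1-\beta^k)\frac{t^k}k\Big)
=\frac{1-\beta t}{1-t}\,\big(1-\varphi(t)\big).
$$
Then all $e_k\geq0$, $e_0=1$, $e_1=\cdots=e_h=1-\beta$, and
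$$
(1-\beta t)\varphi(t)=\sum_{k>h}(e_{k-1}-e_k)t^k.
$$
It remains to see that the sequence $e_k$ does not increase.
Differentiation gives $ke_k=\sum_{i=1}^h(1-\beta^i)e_{k-i}$ for $k\geq h$.
Hence $e_0\geq\cdots\geq e_k$ implies $(k+1)e_{k+1}\leq ke_k$, and
induction completes the proof.
\end{proof}

Now fix a Gram array and an integer $m\geq1$ such that one of the
following holds:
\begin{enumerate}
\item[(R1)] $\rank G(n)\leq\pi_{m+1}(n)$ for all $n$;
\item[(R2)] all periods are one, and $\rank G(n)\leq\nu_{m+1}(n)$ for all $n$.
\end{enumerate}
By (G1) and (G2), $G_{ij}(n)=0$ unless both $p_i$ and $p_j$ divide $n$. Put
$$
P_{ij}(z)=\prod_{\lambda\in\Lambda_{ij}}(1-\lambda z)
=\exp\Big(-\sum_{n\geq1}G_{ij}(n)\frac{z^n}n\Big).
$$
Choose $0<\theta<\sigma<1$ so that no entry of the array has modulus in
$[\theta,1)$, and let $L$ be a large multiple of $p_1\cdots p_r$.

For each $h\leq L$, introduce $\min(r,\pi_{m+1}(h))$ symbols $c$, called
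{\tt loops}, of length $|c|=h$. For each $j$, select a loop $c_j$ of length
$p_j$; these loops need not be different. For $n\leq L$ we can write
\begin{equation}\label{factor}
G_{ij}(n)=\sum_{c:\ |c|\text{ divides }n}|c|\;\ol{v_{ci}(n)}\,v_{cj}(n),
\end{equation}
with $v_{cj}(n)=0$ unless $p_j$ divides $|c|$. Indeed, under (R1) there are
at least $\rank G(n)$ loops of length $n$; use only those, and apply (G2).
Under (R2) there are at least $\rank G(n)$ loops whose lengths divide $n$.

Next choose disjoint finite index sets $\cI_{cj}$ and numbers $x_a$,
$a\in\cI_{cj}$. If $p_j$ does not divide $|c|$, then $\cI_{cj}$ is empty.
If $c=c_j$, then $\cI_{cj}$ contains one {\tt principal} index $a_j$, with
$x_{a_j}=\sigma^{p_j/2}$. All other indices are called {\tt small}. The
corresponding numbers are given by Proposition \ref{small}, with
$h=\lfloor L/|c|\rfloor$ and $\eta=\theta^{|c|}$, in such a way that
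\begin{equation}\label{match}
\sum_{a\in\cI_{cj}}x_a^k=v_{cj}(k|c|)\qquad\text{for } 1\leq k\leq L/|c|.
\end{equation}
Define
\begin{equation}\label{q}
q_{ij}(z)=\prod_c\ \prod_{a\in\cI_{ci},\,b\in\cI_{cj}}
\big(1-\ol x_ax_bz^{|c|}\big).
\end{equation}

We may assume that \emph{the factors in \eqref{q} are pairwise coprime and
coprime with $P_{ij}$}. A violation implies either
$(\ol x_ax_b)^{|c'|}=(\ol x_{a'}x_{b'})^{|c|}$ with $(a,b)\neq(a',b')$, or
$\ol x_ax_b=\lambda^{|c|}$ with $\lambda\in\Lambda_{ij}$. The second
equality fails for $(a,b)=(a_i,a_j)$, since $|\lambda|\neq\sigma$. In all
other cases, the two sides are non-zero multiples of different monomials in at
most four variables with small indices and their conjugates. By the last
part of Proposition \ref{small}, the finitely many equalities can be
destroyed one after another.

Define the series $f_{ij}$ and the matrices $F(n)$ by
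$$
f_{ij}(z)=\sum_{n\geq1}F_{ij}(n)z^n=1-\frac{P_{ij}(z)}{q_{ij}(z)},
$$
and let $\Pi(n)$ be the diagonal matrix with entries $\mathbf 1_{\{p_j\mid n\}}$.

\begin{proposition}\label{Fpos}
The matrices $F(n)$ are Hermitian, and $F_{ij}(n)=0$ unless $n>L$ and both
$p_i$ and $p_j$ divide $n$. If $L$ is large enough, then
$F(n)\succeq\sigma^n\Pi(n)$ for all $n>L$.
\end{proposition}

\begin{proof}
We have $q_{ij}(z)=\exp(-\sum_nt_{ij}(n)z^n/n)$, where
\begin{equation}\label{t}
t_{ij}(n)=\sum_{c:\ |c|\text{ divides }n}|c|\,
\Big(\sum_{a\in\cI_{ci}}\ol x_a^{\,n/|c|}\Big)
\Big(\sum_{b\in\cI_{cj}}x_b^{n/|c|}\Big).
\end{equation}
By \eqref{factor} and \eqref{match}, $t_{ij}(n)=G_{ij}(n)$ for $n\leq L$.
Therefore
$$
1-f_{ij}(z)=\exp\Big(-\sum_{n>L}\big(G_{ij}(n)-t_{ij}(n)\big)\frac{z^n}n\Big).
$$
The matrices $G(n)$ and $t(n)$ are Hermitian, and their $(i,j)$ entries
vanish unless $p_i$ and $p_j$ divide $n$. This proves the first statement.

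The lengths of the loops in \eqref{t} add up to at most $rn^2$. Hence, for $n>L$,
$$
G_{ij}(n)-t_{ij}(n)=p_j\mathbf 1_{\{p_j\mid n\}}
\big(\delta_{ij}-\mathbf 1_{\{c_i=c_j\}}\sigma^n\big)+O(n^2\theta^n),
$$
with a constant independent of $L$. Accordingly, write
$1-f_{ij}=(1-\varphi_{ij})(1-g_{ij})$, where the first factor comes from
the main term and the second from the error. The norm
$\|\sum_ng_nz^n\|=\sum_n|g_n|\sigma^{-n}$ is submultiplicative, and
$\|\log(1-g_{ij})\|=O\big(\sum_{n>L}n(\theta/\sigma)^n\big)$. So
$\|g_{ij}\|\leq1/2$ for large $L$.

Put $\beta=\sigma^{p_j}$, $h=L/p_j$, $t=z^{p_j}$. If $i\neq j$, then
$1-\varphi_{ij}$ is either $1$ or $\exp(\sum_{k>h}\beta^kt^k/k)$. Its
coefficients lie between zero and those of $1/(1-\beta t)$, and therefore
$$
\sigma^{-n}|F_{ij}(n)|\leq3/2.
$$
If $i=j$, then $\varphi_{jj}$ is the series $\varphi(t)$ of Proposition
\ref{pos}. Let $\sigma^nu_n$ be its coefficient at $z^n$. The numbers
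$u_n\geq0$ vanish off the multiples of $p_j$ and do not decrease along
them. Since $f_{jj}=\varphi_{jj}+g_{jj}-\varphi_{jj}g_{jj}$, every multiple
$n>L$ of $p_j$ satisfies
$$
\sigma^{-n}F_{jj}(n)\geq\frac{u_n-1}2,\qquad
u_n\geq\frac{(1-\sigma)\,\sigma^{-L}}{L+1}.
$$
The last bound tends to infinity with $L$, and diagonal dominance
completes the proof.
\end{proof}

Fix such an $L$, large enough that also $L\geq r$,
\begin{equation}\label{L}
\sum_{n>L}n^3(2/3)^n\leq\frac12,\qquad\text{and}\qquad
(3/2)^n\leq n\,\pi_2(n)\ \text{ for } n>L.
\end{equation}
This is possible because $n\pi_2(n)\geq2^n-2^{n/2+1}$. Put
$\cI_c=\bigcup_j\cI_{cj}$ and
$$
Q_{ab}(z)=\frac1{1-\ol x_ax_bz^{|c|}}\quad(a,b\in\cI_c),\qquad
Q_j(z)=Q_{a_ja_j}(z)=\frac1{1-(\sigma z)^{p_j}}.
$$
Call an index $a\in\cI_{cj}$ {\tt active} at $n$ if $p_j$ divides $n$.

\begin{proposition}\label{tail}
There is a $\kappa>0$ with the following property. For every sufficiently
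large multiple $K$ of $p_1\cdots p_r$, there are Hermitian matrices
$Y^c(n)$, $K\leq n<K+|c|$, indexed by $\cI_c$, which are positive definite
on the indices active at $n$ and zero elsewhere, such that
\begin{equation}\label{rep}
\begin{split}
f_{ij}={}&\sum_{L<n<K}F_{ij}(n)z^n
+\sum_c\ \sum_{a\in\cI_{ci},\,b\in\cI_{cj}}Q_{ab}
\sum_{n=K}^{K+|c|-1}Y^c_{ab}(n)z^n\\
&+\delta_{ij}\,\kappa(\sigma z)^KQ_j\sum_c\
\sum_{\text{\rm small }a\in\cI_{cj}}
\big(\sigma^{|c|}-|x_a|^2\big)z^{|c|}Q_{aa}.
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
The factors of $q_{ij}$ are pairwise coprime. So $f_{ij}$ is, in a unique
way, the sum of a polynomial and of the functions $Q_{ab}$,
$a\in\cI_{ci}$, $b\in\cI_{cj}$, each multiplied by a polynomial of degree
less than $|c|$. Let $\zeta_{ab}(n)$ be the Taylor coefficients of the term
containing $Q_{ab}$; then $\zeta_{ab}(n+|c|)=\ol x_ax_b\zeta_{ab}(n)$. For
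large $K$, identity \eqref{rep} holds with $\zeta_{ab}(n)$ in place of
$Y^c_{ab}(n)$ and without the last line.

Apply uniqueness to complex conjugation and to the substitutions
$z\mapsto\omega z$ with $\omega^{p_i}=1$ or $\omega^{p_j}=1$. It shows that
$\zeta_{ba}(n)=\ol{\zeta_{ab}(n)}$, and that $\zeta_{ab}(n)=0$ unless $a$
and $b$ are active at $n$. If $a$ or $b$ is small, then
$|\ol x_ax_b|<\sigma^{|c|}$ and $\zeta_{ab}(n)=o(\sigma^n)$. If $c_i=c_j$,
then $W_{ij}=\sigma^{-K}\zeta_{a_ia_j}(K)$ does not depend on $K$;
otherwise put $W_{ij}=0$. By Proposition \ref{Fpos},
$$
W=\lim_{K\to\infty}\sigma^{-K}F(K)\succeq I.
$$

Let $N_j$ be the number of small indices in $\bigcup_c\cI_{cj}$, and choose
$\kappa>0$ with $\kappa N_j\leq1/2$ for all $j$. Obtain $Y^c(n)$ from
$(\zeta_{ab}(n))_{a,b\in\cI_c}$ by changing the diagonal: add
$\kappa\sigma^n$ at every active small index, and subtract
$\kappa N_j\sigma^n$ at every active principal index $a_j$. On the active
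indices, $\sigma^{-n}Y^c(n)$ differs by $o(1)$ from the direct sum of
$\kappa I$ and a principal submatrix of $W-\kappa\,\mathrm{diag}(N_j)$.
Hence it is positive definite there for large $K$.

In the range $K\leq n<K+|c_j|$, the index $a_j$ is active only at $n=K$.
The last line of \eqref{rep} therefore makes up exactly for the change of
the diagonal, because for $a\in\cI_{cj}$
\[
Q_j-Q_{aa}\sum_{0\leq n<|c|,\ p_j\mid n}(\sigma z)^n
=\big(\sigma^{|c|}-|x_a|^2\big)z^{|c|}Q_{aa}Q_j. \qedhere
\]
\end{proof}

Identity \eqref{rep} describes a directed graph. It has a vertex $o$ and
one vertex for each loop $c$. For each $j$, attach the space $V^j_o=\bC$ to
$o$ and the space $V^j_c=\bC^{\cI_{cj}}$ to $c$. Every edge $e$ has a
length and carries linear maps $E^j_e$ between the spaces at its ends.
There are five kinds of edges.
\begin{enumerate}
\item[(E1)] The loop at $c$, of length $|c|$, carries
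$\mathrm{diag}(x_a:a\in\cI_{cj})$.
\item[(E2)] For $L<n<K$, there are edges $e=1,\ldots,r$ from $o$ to $o$ of
length $n$. They carry the numbers $E^j_e=(F(n)^{1/2})_{ej}$.
\item[(E3)] An edge from $o$ to $c$, of length one, carries the column of ones.
\item[(E4)] For $K\leq n<K+|c|$, there are edges $e\in\cI_c$ from $c$ to $o$
of length $n-1$. They carry the rows
$E^j_e=\big((Y^c(n)^{1/2})_{eb}\big)_{b\in\cI_{cj}}$.
\item[(E5)] For each small $a\in\cI_{cj}$, there is an edge from $c$ to $c_j$
of length $|c|$, called a {\tt detour}. On it, $E^i_e=0$ for $i\neq j$, and
the only non-zero entry of $E^j_e$ is in row $a_j$ and column $a$. This
entry is the square root of the positive number
$\kappa\sigma^K(\sigma^{|c|}-|x_a|^2)/Y^{c_j}_{a_ja_j}(K)$.
\end{enumerate}
Cut every edge into pieces of length one, with the map on the first piece
and identity maps on the others. For a path $\gamma$ in the resulting
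graph, let $E^j_\gamma$ be the composition of the maps along $\gamma$.
Closed paths with different starting positions are counted separately.
Let $\Omega$ be the set of two-sided infinite paths that visit $o$ between
any two detours. It is a subshift, that is, a closed shift-invariant set
of sequences over a finite alphabet. A closed path is said to lie in
$\Omega$ if its periodic extension does.

We use Krieger's theorem \cite{Kr} in the following form. Suppose that the
number of words of length $n$ in a subshift is $O(\vartheta^n)$ with
$\vartheta<\ell$, and that for every $n$ the subshift has at most
$n\pi_\ell(n)$ points of least period $n$. Then the subshift {\tt embeds}
into $\{0,\ldots,\ell-1\}^{\mathbb Z}$, by a continuous injection that commutes
with the shift.

\begin{proposition}\label{graph}
If a closed path $\gamma$ does not lie in $\Omega$, then every
$E^j_\gamma$ is nilpotent. The sums over all closed paths satisfy
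\begin{equation}\label{zeta}
\exp\Big(-\sum_{n\geq1}\frac{z^n}n\sum_{|\gamma|=n}
\ol{\tr E^i_\gamma}\;\tr E^j_\gamma\Big)=q_{ij}(1-f_{ij})=P_{ij}.
\end{equation}
If $K$ is large enough, then $\Omega$ embeds into $\{0,\ldots,m\}^{\mathbb Z}$.
\end{proposition}

\begin{proof}
A detour maps into a principal coordinate. Loops preserve this coordinate,
and another detour annihilates it. This proves the first statement.

Call a path from $o$ to $o$ an {\tt excursion} if it has no intermediate
visit to $o$ and at most one detour. An excursion is an edge (E2), or a
path through the vertices $c$ without a detour, or such a path with one
detour. These three types contribute the three terms of \eqref{rep}, so that
$$
\sum_{\text{excursions }\gamma}\ol{E^i_\gamma}\,E^j_\gamma\,z^{|\gamma|}=f_{ij}(z).
$$
A closed path in $\Omega$ that visits $o$ consists of an excursion with a
marked starting position and a sequence of further excursions. In the
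series $\sum_\gamma\ol{\tr E^i_\gamma}\,\tr E^j_\gamma\,z^{|\gamma|}$, such
paths contribute
$$
\frac{zf_{ij}'}{1-f_{ij}}=-z\frac{d}{dz}\log(1-f_{ij}).
$$
A closed path in $\Omega$ that avoids $o$ runs around one loop. Such paths
contribute $\sum_nt_{ij}(n)z^n$, by \eqref{t}. This proves \eqref{zeta}.

Let $\psi_n$ be the number of excursions of length $n$, and let
$\psi(z)=\sum_n\psi_nz^n$. Then $\psi_n=0$ for $n\leq L$ and $\psi_n=r$ for
$L<n<K$. An excursion of length $n\geq K$ is determined by its last edge
(E4), its detour, if any, and the number of turns before the detour. Hence
$\psi_n\leq Cn$, with $C$ independent of $K$. For $K\geq C$ we get
$\psi_n\leq n^2$ for all $n$. By \eqref{L}, both $\psi$ and $z\psi'$ are
then at most $1/2$ at $z=2/3$.

The points of period $n$ that visit $o$ are counted by $z\psi'/(1-\psi)$.
So there are none for $n\leq L$, and at most $(3/2)^n\leq n\pi_{m+1}(n)$ for
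$n>L$. The other periodic points lie on the loops. Their least periods are
at most $L$, and at most $n\pi_{m+1}(n)$ of them have least period $n$.

Finally, a word of length $n$ in $\Omega$ consists of an initial part, a
concatenation of excursions, and a final part, where the two end parts
have no intermediate visit to $o$. There are polynomially many choices for the end parts. The
concatenations of length $k$ are counted by $1/(1-\psi)$, so there are at
most $2(3/2)^k$ of them. Since $3/2<m+1$, Krieger's theorem applies.
\end{proof}

\begin{theorem}\label{real}
If a Gram array and an integer $m\geq1$ satisfy {\rm(R1)} or {\rm(R2)},
then there are irreducible tuples $X^1,\ldots,X^r$ of $m+1$ matrices such
that $\Lambda_{ij}$ is the non-zero spectrum of $D(X^i,X^j)$ for all $i,j$.
\end{theorem}

\begin{proof}
Take an embedding from Proposition \ref{graph}. By continuity, after
composition with a shift it has the form
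$(e_n)_n\mapsto(\Phi(e_{n-M}\ldots e_n))_n$ for some $M\geq1$. Extend
$\Phi$ arbitrarily to all paths of length $M+1$. Let $V^j$ be the direct
sum, over all paths of length $M$, of the $j$-th spaces at their end points.
Define $X^j_k$ on $V^j$ as follows: for each path $e_0\ldots e_M$ with
$\Phi(e_0\ldots e_M)=k$, it has the block $E^j_{e_M}$ from the summand
$e_0\ldots e_{M-1}$ to the summand $e_1\ldots e_M$. All other blocks are zero.

Applying $\Phi$ cyclically to a closed path $\gamma$ gives a word
$w(\gamma)$ of the same length, and
$$
\tr X^j_w=\sum_{\gamma:\ w(\gamma)=w}\tr E^j_\gamma .
$$
Only paths in $\Omega$ contribute, and by injectivity at most one of them
has $w(\gamma)=w$. Now \eqref{trace} and \eqref{zeta} give
$\det(I-zD(X^i,X^j))=P_{ij}(z)$.

It remains to show that $X^j$ has only one irreducible block, which can
then replace it. Let $d$ be the size of $X^j$. Traces of powers show that
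$X^j_w$ has the same non-zero spectrum as $E^j_\gamma$ if $w=w(\gamma)$
with $\gamma$ in $\Omega$, and that $X^j_w$ is nilpotent for all other $w$.

Let $\gamma$ be a closed path starting at $o$ with $E^j_\gamma\neq0$; such
paths exist because $f_{jj}\neq0$. Since $E^j_\gamma$ is a number, exactly
one irreducible block $U$ has $U_{w(\gamma)}$ not nilpotent. Call it the
owner of $\gamma$. If $\gamma,\gamma'$ are two such paths, then so is
$\gamma^k\gamma'^k$. For large $k$, its word contains $w(\gamma)^d$ and
$w(\gamma')^d$, so its owner also owns $\gamma$ and $\gamma'$. Thus all
these paths have the same owner.

Suppose that $U$ is another irreducible block. Then $\tr U_w=0$ unless $w$
is the word of a path that makes $k$ turns around some loop $c$. In that case
$\tr U_w=\sum_{a\in\mathcal J_c}x_a^k$ for a fixed set
$\mathcal J_c\subset\cI_{cj}$. Hence
$$
\det\big(I-zD(U,U)\big)=\prod_c\prod_{a,b\in\mathcal J_c}
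\big(1-\ol x_ax_bz^{|c|}\big).
$$
This polynomial divides both $q_{jj}$ and $P_{jj}$, so it equals one,
contrary to (F1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-D}]
Proposition \ref{nec} gives necessity in (a) and the bound
$m(\Lambda)\geq m_0$. Conversely, suppose that $\Lambda$ has a Gram
decomposition. Then $m_0$ is finite, since $\nu_{m+1}(n)\geq m+1$. Take a
decomposition that satisfies \eqref{rank} with $m=m_0$. Whenever Theorem
\ref{real} applies to its array, the tuple
$\bigoplus_j\bigoplus_{\mu\in S_j}\mu X^j$ realizes $\Lambda$.

If $\Lambda$ is aperiodic, then all periods are one, because $\Lambda$
contains $|\mu|^2\Lambda_{jj}$ for $\mu\in S_j$. So (R2) holds with $m=m_0$.
In general, (R1) holds with $m=m_0+1$, because
$\nu_\ell(n)\leq\pi_{\ell+1}(n)$ for $\ell\geq2$. Indeed,
$$
\nu_\ell(n)-\pi_\ell(n)\leq\sum_{1\leq h\leq n/2}\frac{\ell^h}h
\leq\ell^{\lfloor n/2\rfloor}\leq\ell^{n-1},
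$$
and the $\ell^{n-1}$ necklaces that contain the additional letter exactly
once are aperiodic. This proves (a) and (b).

For (c), we reassemble the irreducible blocks of a realization. Start with
the direct sum $X$ of the blocks $U$ with $\rho(D(U,U))=1$, normalized by
(F1) so that $\sum_kX_k^*X_k=I$. Let $U$ be a block with $\rho(D(U,U))<1$,
and let $u$ be a non-zero vector. The sum $H=\sum_wU_w^*uu^*U_w$ over all
words, including the empty one, converges, and it is positive definite by
irreducibility. Also, $H-\sum_kU_k^*HU_k=uu^*$. After the similarity by
$H^{1/2}$, this reads $I-\sum_kU_k^*U_k=vv^*$ for some vector $v$. Since
$m\geq1$, there are vectors $y_0,\ldots,y_m$ with $\sum_kX_k^*y_k=0$ and
$\sum_k|y_k|^2=1$. The matrices
$$
\widetilde X_k=\begin{pmatrix}X_k&y_kv^*\\0&U_k\end{pmatrix}
$$
satisfy $\sum_k\widetilde X_k^*\widetilde X_k=I$. Repeat until all the
blocks are used.
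\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Clearly (iii) implies (ii), and (ii) implies (i) by \eqref{trace}. Assume
(i), and let $\lambda$ be the entry of maximal modulus. Since
$s_n(\Lambda)/|\lambda|^n-(\lambda/|\lambda|)^n\to0$, we have $\lambda>0$.
Then $\lambda^{-1}\Lambda$ is a Gram array with $r=p_1=1$, and (R2) holds
with $m=1$. Multiply the pair from Theorem \ref{real} by $\sqrt\lambda$. If
$\lambda=1$, then (F1) turns the pair into an irreducible channel with only
one eigenvalue of modulus one, that is, into a primitive channel.
\end{proof}

\section{Continuous-Time Inverse Problem}\label{secCT}

Consider It\^o systems
$$
d\boldsymbol{x}^j(t)=A^j\boldsymbol{x}^j(t)\,dt
+\sum_{k=1}^mB^j_k\boldsymbol{x}^j(t)\,dw_k(t),\qquad j=1,\ldots,r,
$$
with non-random initial conditions and common independent standard
Brownian motions $w_k$. By the It\^o formula,
$$
\bE\,\boldsymbol{x}^i(t)^*Z\boldsymbol{x}^j(t)
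=\boldsymbol{x}^i(0)^*\,e^{t\cL_{ij}}(Z)\,\boldsymbol{x}^j(0),
$$
where $\cL_{ij}(Z)=(A^i)^*Z+ZA^j+\sum_k(B^i_k)^*ZB^j_k$. In particular,
$e^{t\cL_{jj}}$ preserves non-negative definiteness. The map $\cL_{ij}$ has
the same spectrum as the matrix
$$
C_{ij}=\ol{A^i}\otimes I+I\otimes A^j+\sum_{k=1}^m\ol{B^i_k}\otimes B^j_k,
$$
and $C_{ji}$ is similar to $\ol C_{ij}$.

The next proposition is the first half of Theorem \ref{th-C}. Its proof is
the usual Perron--Frobenius argument, as in \cite{EHK}.

\begin{proposition}\label{necC}
The spectrum of every matrix $C_{A,B}$ is admissible.
\end{proposition}

\begin{proof}
Put $(A,B_1,\ldots,B_m)$ in block triangular form, with diagonal blocks
that have no non-trivial common invariant subspace; zero blocks are now
kept. For a block $(A^j,B^j)$, apply the Perron--Frobenius theorem for
cones to the resolvent of $\cL_{jj}$. It gives a non-zero $H\succeq0$ and a
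real $\alpha$ with $\cL_{jj}(H)=\alpha H$. If $Hx=0$, then
$x^*\cL_{jj}(H)x=0$ gives $HB^j_kx=0$, and then $\cL_{jj}(H)x=0$ gives
$HA^jx=0$. So the kernel of $H$ is invariant, and $H$ is positive
definite. After the similarity by $H^{1/2}$ and subtraction of
$(\alpha/2)I$ from $A^j$, we have $M_{A^j,B^j}=0$.

We may therefore list the blocks as $(A^j+\mu I,B^j)$, $\mu\in S_j$, where
$M_{A^j,B^j}=0$ and no tuple $(A^j,B^j)$ is similar to a tuple
$(A^i+\lambda I,B^i)$ with $i\neq j$. Then \eqref{adm} holds, with
$\Sigma_{ij}$ the spectrum of $\cL_{ij}$, and
$\Sigma_{ji}=\ol\Sigma_{ij}$.

Let $\cL_{ij}(Z)=\lambda Z$ with $|Z|=1$. Take a unit vector $x$ in
$\mathcal E=\ker(I-Z^*Z)$, and put $y=Zx$. From $\lambda=y^*\cL_{ij}(Z)x$ we get
$$
2\,\Re\lambda=-\sum_k\Big(|B^i_ky-ZB^j_kx|^2+|B^j_kx|^2-|ZB^j_kx|^2\Big)\leq0.
$$
Suppose that $\Re\lambda=0$. Then $ZB^j_kx=B^i_ky$ and
$B^j_kx\in\mathcal E$. The equalities $\cL_{ij}(Z)x=\lambda y$ and
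$\cL_{ij}(Z)^*y=\ol\lambda x$ become
$$
ZA^jx=(A^i+\lambda I)y,\qquad Z^*A^iy=(A^j+\ol\lambda I)x,
$$
and together they give $A^jx\in\mathcal E$. Thus $\mathcal E$ is the whole
space, and $Z$ is an isometry with $ZB^j_k=B^i_kZ$ and
$ZA^j=(A^i+\lambda I)Z$. Its range is invariant, so $Z$ is invertible and
$i=j$. Taking traces gives $\lambda=0$, and $Z$ is scalar by Schur's lemma.

Finally, $\cL_{jj}(I)=0$, and the positive unital maps $e^{t\cL_{jj}}$ are
uniformly bounded. So zero is an algebraically simple eigenvalue of $\cL_{jj}$.
\end{proof}

For the converse, one strong noise is used to suppress the correlations
between different edges of the graph from Section \ref{secDT}. Limits of
this kind are known in the theory of strong quantum measurements
\cite{BBT}. A degree argument turns the limit into an exact equality.

\begin{theorem}\label{realC}
Let $\Sigma_{ij}$ be lists as in \eqref{adm}. For every sufficiently large
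$R>0$, there are pairs $(A^j,B^j)$, so that $m=1$, for which the spectrum of
each $C_{ij}$ consists of $\Sigma_{ij}$ and of numbers with real parts at
most $-R/3$.
\end{theorem}

\begin{proof}
For large $R$, the entries of the lists $\Lambda'_{ij}=1+\Sigma_{ij}/R$ have
real parts greater than $3/4$, and these lists satisfy (G3) with all
periods equal to one. The matrices $(s_n(\Lambda'_{ij}))$ are Hermitian
and tend to $I$. Adding sufficiently many copies of $1/4$ to each diagonal
list therefore gives a Gram array. It satisfies (R2) if the integer
$m$ of Section \ref{secDT} is taken to be $r$. Write
$P_{ij}=P'_{ij}P''_{ij}$, where $P'_{ij}$ corresponds to $\Lambda'_{ij}$, and
let $n_{ij}=\deg P'_{ij}$. Build the graph of Section \ref{secDT} with
$K>L+\max n_{ij}$.

Let $\mathcal U$ be the real vector space of families $u=(u_{ij})$ of
polynomials with $\deg u_{ij}<n_{ij}$ and
$u_{ji}(z)=\ol{u_{ij}(\ol z)}$. Replace $f_{ij}$ by $f_{ij}+z^{L+1}u_{ij}$.
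This changes only matrices $F(n)$ with $L<n<K$, which remain positive
definite for small $u$. So only the numbers on the edges (E2) change, and
they depend smoothly on $u$.

Let $V^j$ be the direct sum, over the edges $e$ of length one, of the $j$-th
spaces $V^j(e)$ at their end points. Let $E^j$ be the matrix on $V^j$ with
the block $E^j_{e'}$ from $V^j(e)$ to $V^j(e')$ whenever $ee'$ is a path,
and with zero blocks elsewhere. Let $T_{ij}(u)$ be the compression of
$\ol{E^i}\otimes E^j$ to $\bigoplus_eV^i(e)\otimes V^j(e)$. The traces of its
powers are the sums over closed paths in \eqref{zeta}, and the proof of
that identity gives
\begin{equation}\label{pert}
\det\big(I-zT_{ij}(u)\big)=P'_{ij}P''_{ij}-z^{L+1}q_{ij}u_{ij}.
\end{equation}

For $u$ in a small closed ball around zero, $T_{ij}(u)$ has exactly
$n_{ij}$ eigenvalues with $\Re\lambda>2/3$ and none with $\Re\lambda=2/3$.
Write the product of $1-\lambda z$ over these $n_{ij}$ eigenvalues as
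$P'_{ij}+z\Psi_{ij}(u)$. The map $\Psi$ is smooth, takes values in
$\mathcal U$, and $\Psi(0)=0$. Differentiating \eqref{pert} at zero in the
direction $u$ gives
$$
zP''_{ij}\,\big(d\Psi(0)u\big)_{ij}\equiv-z^{L+1}q_{ij}u_{ij}\pmod{P'_{ij}}.
$$
Since $zq_{ij}$ is coprime with $P'_{ij}$ and $\deg u_{ij}<n_{ij}$, the
derivative $d\Psi(0)$ is injective. After shrinking the ball, $\Psi$ is a
diffeomorphism of it onto a neighborhood of zero.

Assign distinct real numbers to the edges $e$, and let $J$ be the diagonal
matrix that multiplies $V^j(e)$ by the number of $e$. For $\tau>0$, put
$$
B^j=\tau J+\sqrt R\,E^j,\qquad
A^j=-\frac{\tau^2}2J^2-\tau\sqrt R\,JE^j-\frac R2I.
$$
With $\Delta=J\otimes I-I\otimes J$, a direct computation gives
$$
C_{ij}=-\frac{\tau^2}2\Delta^2
+\tau\sqrt R\,\Delta\big(I\otimes E^j-\ol{E^i}\otimes I\big)
+R\big(\ol{E^i}\otimes E^j-I\big).
$$
The kernel of $\Delta$ is $\bigoplus_eV^i(e)\otimes V^j(e)$. With respect
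to this kernel and its orthogonal complement,
$$
I+\frac1RC_{ij}=\begin{pmatrix}T_{ij}(u)&O(1)\\
O(\tau)&-\frac{\tau^2}{2R}\Delta^2+O(\tau)\end{pmatrix},
$$
uniformly on the ball. For $\Re\lambda\geq1/2$ and large $\tau$, the
resolvent of the lower right block is $O(\tau^{-2})$. By the Schur
complement formula, the eigenvalues in this half-plane are the zeros of
$\det(\lambda I-T_{ij}(u)+O(\tau^{-1}))$, where the error term is analytic
and uniform in $\lambda$.

By Rouch\'e's theorem, for large $\tau$ the matrix $I+C_{ij}/R$ has exactly
$n_{ij}$ eigenvalues with $\Re\lambda>2/3$ and none with $\Re\lambda=2/3$.
Define $\Psi^\tau(u)\in\mathcal U$ from these eigenvalues in the same way
as $\Psi(u)$. The maps $\Psi^\tau$ are continuous and converge to $\Psi$
uniformly on the ball as $\tau\to\infty$. By invariance of the Brouwer
degree, $\Psi^\tau(u)=0$ has a solution for large $\tau$. For this $u$, the
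eigenvalues of $I+C_{ij}/R$ with real parts greater than $2/3$ form the
list $\Lambda'_{ij}$, as required.
\end{proof}

To complete the proof of Theorem \ref{th-C}, take $R$ so large that
$2\,\Re\mu-R/3<\omega$ for all entries $\mu$ of the lists $S_j$, and put
$$
A=\bigoplus_j\bigoplus_{\mu\in S_j}(A^j+\mu I),\qquad
B=\bigoplus_j\bigoplus_{\mu\in S_j}B^j.
$$

\section{Examples and Further Remarks}\label{secEx}

The list $\Lambda=(1,\ \mathrm i/\sqrt2,\ -\mathrm i/\sqrt2)$ has non-negative
power sums, with $s_1=1$ and $s_2=0$. It is not the non-zero spectrum of a
non-negative matrix, for which $s_1>0$ implies $s_2>0$. By Corollary
\ref{cor}, it is the non-zero spectrum of some
$\ol A\otimes A+\ol B\otimes B$. Complex entries are essential here, for
any number of noises. For a real tuple, \eqref{trace} and $s_2=0$ give
$\tr X_k^2=0$ for all $k$. The restriction of $D(X,X)$ to symmetric
tensors would then have trace
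$$
\frac12\sum_k\big((\tr X_k)^2+\tr X_k^2\big)=\frac12,
$$
but no part of $\Lambda$ has this sum.

If the maximal modulus is attained more than once, then non-negative power
sums are not enough. Consider
$$
\Lambda_t=(1,\,1,\,-t,\,-t,\,-t),\qquad0<t<1.
$$
The power sums are non-negative if and only if $t\leq2/3$. In a Gram
decomposition, every $\mu\in S_j$ has $|\mu|^2\in\Lambda_t$, so $|\mu|=1$.
Counting the entries of modulus one gives $r=2$ and $p_1=p_2=1$, and we may
take $S_1=S_2=(1)$. If $\Lambda_{12}$ is empty, then one diagonal list
contains $-t$ at least twice, which forces $t\leq1/2$. Otherwise, up to the
order of the indices,
$$
G(n)=\begin{pmatrix}1+(-t)^n&(-t)^n\\(-t)^n&1\end{pmatrix},
$$
and (G1) is equivalent to $t+t^2\leq1$. Therefore $\Lambda_t$ is the
non-zero spectrum of some $D_{A,B}$ if and only if
$$
t\leq\frac{\sqrt5-1}2,
$$
and then one noise is enough.

The same example shows that the size $d$ cannot be bounded in terms of the
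number of non-zero eigenvalues, a point left open in
\cite[Remark 2 after Theorem 4]{WPG}. Take $t=0.65$. For
$0<\varepsilon\leq0.05$, the list $(1,\,1-\varepsilon,\,-t,\,-t,\,-t)$ is
realized by Corollary \ref{cor}. Suppose that it had realizations of bounded
size, with any numbers of noises, along a sequence $\varepsilon\to0$. By
Theorem \ref{th-D}(c), they can be taken to be channels. The channels of
a given size form a compact set, so a limit would realize $\Lambda_t$,
which is impossible.

The number of noises is not bounded in discrete time either. Let
$\phi_1,\ldots,\phi_N,\pi$ be linearly independent over the rationals,
$N\geq2$, and
$$
\Lambda=\biguplus_{k=1}^N\big(1,\,1,\,e^{\mathrm i\phi_k},\,e^{-\mathrm i\phi_k}\big).
$$
In a Gram decomposition, all entries of the lists $S_j$ have modulus one.
Hence $\Lambda_{jj}=(1)$, the other lists of the array are empty, and
$G(n)=I$. By independence, and because the entries different from one are
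simple, a list $S_j$ with two different entries has no third entry. So
$r=N$, and Theorem \ref{th-D}(b) gives $m(\Lambda)=N-1$.

Three questions are not settled here: the choice between $m_0$ and $m_0+1$
for lists that are not aperiodic, the characterization for real matrices,
and the smallest size $d$ for a given list.

\end{document}
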